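\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\SMNO}{\mathrm{SMNO}}
\newcommand{\jnt}{\mathrm{joint}}
\newcommand{\nst}{\mathrm{nested}}
\newcommand{\Nm}{N_{\max}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Count Each Edge Twice: A Short Proof of the Rate\\ of the Local Gauss-Southwell Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In set-wise Gauss-Southwell coordinate descent (SGS-CD), a random node of a network updates the dual variable on its incident edge of largest gradient. Costantini, Liakopoulos, Mertikopoulos and Spyropoulos gave a linear rate for this method that exceeds the rate of uniform neighbor selection by a factor between one and the maximum degree. Since the edge sets of different nodes overlap, their proof passes through an auxiliary norm built from non-overlapping sets. We give a proof of a few lines that needs no auxiliary norm: each edge has two endpoints, and a maximum lies between a mean and a sum. The resulting rate is better than the one their argument derives, by a factor approaching two for large degrees, and it is attained on the 4-cycle. We also settle the statement for the best strong convexity constant in the auxiliary norm, whose definition has two readings. Under one reading it holds verbatim. Under the other it is false, and we prove a sharp correction.
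\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents on a connected simple graph with $E$ edges and maximum degree $\Nm$. Agent $i$ holds a smooth, strongly convex function $f_i$, and the agents exchange messages along edges in order to
\begin{equation}\label{eq:primal}
\underset{\theta\in\Rbb^d}{\text{minimize}}\quad\sum_{i=1}^n f_i(\theta).
\end{equation}
Giving each agent a copy of $\theta$ and dualizing the agreement constraints leads to an objective $F(\lambda)$ with one variable per edge. The SGS-CD algorithm of Costantini et al.~\cite{clms22} minimizes $F$ by letting a random node apply the Gauss-Southwell (GS) rule to its own edges. Their main result \cite[Theorem~2]{clms22} is that, with stepsize $1/L$,
\begin{equation}\label{eq:rate}
\Ebb\big[F(\lambda^{k+1})\mid\lambda^k\big]-F(\lambda^*)\le\Big(1-\frac{2\sigma}{Ln}\Big)\big[F(\lambda^k)-F(\lambda^*)\big],
\end{equation}
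where
\begin{equation}\label{eq:range}
\frac{\sigma_A}{\Nm}\le\sigma\le\sigma_A .
\end{equation}
Here $\lambda^*$ is a minimizer, and $L$ and $\sigma_A$ are Euclidean smoothness and strong convexity constants of $F$. The lower end of \eqref{eq:range} corresponds to their rate for uniform neighbor selection.

The constant $\sigma$ is described in two ways in \cite{clms22}. The rate is derived with $\sigma=\sigma_\SM/2$, where $\sigma_\SM$ measures strong convexity in the dual of a ``Set-Max'' norm. That dual norm is hard to evaluate, so \eqref{eq:range} is derived for the constant $\sigma_\SMNO$ of an auxiliary ``Set-Max Non-Overlapping'' norm, and $\sigma_\SMNO$ is then identified with $\sigma_\SM/2$. This raises a question: \emph{does the proof need to evaluate a dual norm at all?}

It does not, because the norms can be compared before passing to their duals. We contribute the following.
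\begin{itemize}
\item We prove \eqref{eq:rate} and \eqref{eq:range} for $\sigma=\sigma_\SM/2$ and every $d\ge1$ by counting each edge twice (Theorem~\ref{thm:main}). The proof also improves the rate by a factor of at least $2\Nm/(\Nm+1)$.
\item We deduce what holds when $\sigma$ is instead the best constant in the auxiliary norm (Theorem~\ref{thm:aux}). That norm is defined by two coupled maximizations. If they are taken jointly, \eqref{eq:rate} and \eqref{eq:range} hold verbatim. If they are nested, \eqref{eq:range} holds, and \eqref{eq:rate} holds with $\sigma$ multiplied by an explicit factor $\kappa\ge\Nm/(\Nm+1)$.
\item We show on the 4-cycle that $\kappa$ cannot be improved in general. Under the nested reading, the uncorrected statement is therefore false (Section~\ref{sec:example}).
\end{itemize}

\section{Related work}

The algorithm and the Set-Max norm are from \cite{clms22}. The journal version \cite[Section~4.2]{clms25} also analyzes SGS-CD through the auxiliary norm, with one lemma comparing it to the dual Set-Max norm and another evaluating it. We know of no other proof. Measuring strong convexity in a norm adapted to the selection rule is the idea of Nutini et al.~\cite[Section~4]{nutini}, and our proof follows their outline, as \cite{clms22,clms25} do. Lu and Mazumder \cite{lu} use related norms for random-then-greedy selection in boosting.

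The closest precedent for our counting step is the work of \"Ustebay et al.~\cite{gge} on greedy gossip, which is the case $f_i(\theta)=\frac12(\theta-y_i)^2$ with stepsize $\frac12$. Their Theorems 2--4 compare greedy and uniform selection directly and bound the gain by the maximum degree. Lemma~\ref{lem:count} carries that comparison over to strong convexity constants.

Three other ingredients are known. Strong convexity of $F$ on a subspace appears in \cite{hendrikx}. The smoothness of $F$ along a single edge is noted in the discussion of \cite{clms22}, but is not used in the rate there. The eigenvalue bound in Lemma~\ref{lem:step} is classical \cite{gm}. We reprove all three and use no lemma of \cite{clms22,clms25}.

\section{Dual formulation}

Let $f_i$ be $M_i$-smooth and $\mu_i$-strongly convex, and put $M_{\max}=\max_iM_i$ and $\mu_{\min}=\min_i\mu_i$. Let $A\in\Rbb^{n\times E}$ be a signed incidence matrix of the graph, and let $\Lambda=A\otimes I_d$. A vector $x\in\Rbb^{Ed}$ has one block $x_\ell\in\Rbb^d$ per edge, of Euclidean length $|x_\ell|$. The dual objective of \eqref{eq:primal} is
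\[
F(\lambda)=\sum_{i=1}^nf_i^*\big((\Lambda\lambda)_i\big),\qquad\lambda\in\Rbb^{Ed},
\]
where $f_i^*$ is the Fenchel conjugate. Let $\gamma_{\max}$ and $\gamma_{\min}^+$ be the largest and the smallest positive eigenvalues\footnote{The matrix is printed as $\Lambda^+\Lambda$ in \cite{clms22}. That is a projector, and we read it as a misprint for $\Lambda^T\Lambda$.} of $\Lambda^T\Lambda$, and let $L=\gamma_{\max}/\mu_{\min}$.

We quote one textbook fact: the conjugate of an $M$-smooth, $\mu$-strongly convex function on $\Rbb^d$ is $(1/\mu)$-smooth and $(1/M)$-strongly convex \cite[Theorem~5.26]{beck}. Summing over the nodes gives, for all $\lambda$ and $z$,
\begin{equation}\label{eq:quad}
\frac{\norm{\Lambda z}_2^2}{2M_{\max}}\;\le\;D(\lambda,z):=F(\lambda+z)-F(\lambda)-\ip{\nabla F(\lambda),z}\;\le\;\frac{\norm{\Lambda z}_2^2}{2\mu_{\min}}.
\end{equation}
Since $F$ is constant along $\ker\Lambda$, strong convexity is measured, as in \cite{clms22}, along $\Rcal=\mathrm{range}(\Lambda^T)=(\ker\Lambda)^\perp$.

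\begin{definition}[\textbf{\textit{Strong convexity constants}}]\label{def:const}
The strong convexity constant of $F$ in a norm $\norm{\cdot}$ is the infimum of $2D(\lambda,z)/\norm{z}^2$ over $\lambda\in\Rbb^{Ed}$ and $z\in\Rcal\setminus\{0\}$. For $\norm{\cdot}_2$ it is denoted $\sigma_A$.
\end{definition}

By \eqref{eq:quad}, $\sigma_A\ge\gamma_{\min}^+/M_{\max}>0$. Hence $F$ attains a minimum on each affine space $\lambda+\Rcal$. This minimum is global, because $F$ is constant along $\Rcal^\perp$.

\section{Set-wise Coordinate Descent}

Let $\Scal_i$ be the set of edges at node $i$. An iteration draws $i$ uniformly, selects some $\ell\in\Scal_i$, and replaces $\lambda_\ell$ by $\lambda_\ell-\eta g_\ell$, where $g=\nabla F(\lambda)$. SGS-CD selects an $\ell$ that maximizes $|g_\ell|$, with ties broken arbitrarily. The stepsize is $\eta=1/L$ unless stated otherwise.

\begin{lemma}\label{lem:step}
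Updating edge $\ell$ lowers $F$ by at least $\eta(1-\eta/\mu_{\min})|g_\ell|^2$. For $\eta=1/L$ this amount is $\kappa|g_\ell|^2/L$, where
\[
\kappa:=1-\frac1{\gamma_{\max}}\ge\frac{\Nm}{\Nm+1}\ge\frac12.
\]
\end{lemma}

\begin{proof}
The step $z$ is supported on one edge, so $\ip{g,z}=-\eta|g_\ell|^2$ and $\norm{\Lambda z}_2^2=2\eta^2|g_\ell|^2$. The decrease follows from \eqref{eq:quad}. Next, let $a^T$ be the row of $A$ at a node of degree $\Nm$. The vector $Aa$ equals $\Nm$ at that node, $-1$ at its neighbors, and $0$ elsewhere. Thus $\gamma_{\max}\ge\norm{Aa}_2^2/\norm{a}_2^2=\Nm+1$.
\end{proof}

\subsection{Set-wise Gauss-Southwell CD (SGS-CD)}

\begin{definition}[\textbf{\textit{Set-Max norm}} \cite{clms22}]
Let $\norm{x}_\SM^2=\sum_{i=1}^n\max_{\ell\in\Scal_i}|x_\ell|^2$. The strong convexity constant of $F$ in the dual norm $\norm{z}_\SM^*=\sup\{\ip{z,x}:\norm{x}_\SM\le1\}$ is denoted $\sigma_\SM$.
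\end{definition}

The function $\norm{\cdot}_\SM$ is a norm, since it is the Euclidean length of a vector of seminorms and vanishes only at $0$.

\begin{lemma}\label{lem:count}
We have $\sigma_A/\Nm\le\sigma_\SM/2\le\sigma_A$.
\end{lemma}

\begin{proof}
Each edge has two endpoints, so $\sum_i\sum_{\ell\in\Scal_i}|x_\ell|^2=2\norm{x}_2^2$. A maximum of nonnegative numbers lies between their mean and their sum, so
\[
\frac2{\Nm}\norm{x}_2^2\le\norm{x}_\SM^2\le2\norm{x}_2^2 .
\]
Duality reverses inequalities between norms, which gives $\frac12\norm{z}_2^2\le(\norm{z}_\SM^*)^2\le\frac{\Nm}2\norm{z}_2^2$. Substitute this in Definition~\ref{def:const}.
\end{proof}

\begin{theorem}[\textbf{\textit{Rate of SGS-CD}}]\label{thm:main}
SGS-CD satisfies \eqref{eq:rate} for every $\sigma\le\kappa\sigma_\SM$. In particular, \eqref{eq:rate} and \eqref{eq:range} both hold for $\sigma=\sigma_\SM/2$.
\end{theorem}

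\begin{proof}
Let $g=\nabla F(\lambda^k)$, and choose $z\in\Rcal$ so that $\lambda^k+z$ minimizes $F$. Then
\[
F(\lambda^k)-F(\lambda^*)=-\ip{g,z}-D(\lambda^k,z)\le\norm{g}_\SM\norm{z}_\SM^*-\frac{\sigma_\SM}2(\norm{z}_\SM^*)^2\le\frac{\norm{g}_\SM^2}{2\sigma_\SM}.
\]
Averaging Lemma~\ref{lem:step} over the activated node now gives
\[
F(\lambda^k)-\Ebb\big[F(\lambda^{k+1})\mid\lambda^k\big]\ge\frac{\kappa}{Ln}\norm{g}_\SM^2\ge\frac{2\kappa\sigma_\SM}{Ln}\big[F(\lambda^k)-F(\lambda^*)\big].
\]
This is the first claim. The second follows from $\kappa\ge\frac12$ and Lemma~\ref{lem:count}.
\end{proof}

\begin{remark}
In \cite{clms22}, $\sigma_A$ is introduced with the value $\bar\sigma=\gamma_{\min}^+/M_{\max}$, while the argument for the upper bound in \eqref{eq:range} treats it as the best constant, as we do. To use the explicit value, replace $\sigma$ by $\min\{\sigma,\bar\sigma\}$. Then \eqref{eq:rate} persists, and \eqref{eq:range} holds with $\bar\sigma$ in place of $\sigma_A$.
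\end{remark}

\begin{remark}
In the parallel distributed setting of \cite{clms22}, $F$ is any $L$-smooth, strongly convex function and each coordinate lies in exactly two sets. Smoothness alone gives the decrease $|g_\ell|^2/(2L)$. Lemma~\ref{lem:count} and Theorem~\ref{thm:main} therefore hold there with the same proofs, taking $\kappa=\frac12$ and $\Rcal$ the whole space.
\end{remark}

\subsection{The non-overlapping constant}\label{sec:aux}

The proof of the rate is complete. This subsection only translates it to the best constant in the auxiliary norm of \cite{clms22}, which need not equal $\sigma_\SM/2$.

An \emph{assignment} $P$ gives each edge to one of its endpoints, and so partitions the edges into sets $\Scal_i'\subseteq\Scal_i$. Put $\norm{x}_P^2=\sum_i\max_{\ell\in\Scal_i'}|x_\ell|^2$, where an empty maximum is $0$. Definition~3 of \cite{clms22} couples a maximization over $x$ with one over $P$. We treat both ways of doing so.

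\begin{definition}[\textbf{\textit{Two readings of the auxiliary norm}}]
Let
\[
\norm{z}_\jnt=\max_P\,\sup\{\ip{z,x}:\norm{x}_P\le1\},\qquad
\norm{z}_\nst=\sup\{\ip{z,x}:\max_P\norm{x}_P\le1\},
\]
and let $\sigma_\jnt$ and $\sigma_\nst$ be the strong convexity constants of $F$ in these norms.
\end{definition}

The nested reading is closer to the wording of that definition. The joint reading matches the computation in \cite[Lemma~6]{clms22}, which optimizes $x$ with the assignment held fixed. It has the closed form
\begin{equation}\label{eq:closed}
\norm{z}_\jnt^2=\max_P\sum_{i=1}^nY_i^2,\qquad Y_i=\sum_{\ell\in\Scal_i'}|z_\ell|.
\end{equation}
Indeed, $\ip{z,x}\le\norm{Y}_2\norm{x}_P$ by Cauchy-Schwarz, with equality when each $x_\ell$, $\ell\in\Scal_i'$, has length $Y_i$ and points along $z_\ell$.

\begin{theorem}[\textbf{\textit{Rate in the non-overlapping constant}}]\label{thm:aux}
Both $\sigma_\jnt$ and $\sigma_\nst$ satisfy \eqref{eq:range}. Moreover:
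\begin{itemize}
\item[(a)] SGS-CD satisfies \eqref{eq:rate} with $\sigma=\sigma_\jnt$.
\item[(b)] SGS-CD satisfies \eqref{eq:rate} with $\sigma=\kappa\sigma_\nst$. If $\Nm\ge3$ and the stepsize is $2/L$, it satisfies \eqref{eq:rate} with $\sigma=\sigma_\nst$.
\end{itemize}
\end{theorem}

\begin{proof}
Every $P$ satisfies $\norm{x}_2^2/\Nm\le\norm{x}_P^2\le\norm{x}_2^2$. Hence $\norm{z}_\jnt^2$ and $\norm{z}_\nst^2$ lie between $\norm{z}_2^2$ and $\Nm\norm{z}_2^2$, which gives \eqref{eq:range}.

(a) Fix $z$ and let $s_i=\frac12\sum_{\ell\in\Scal_i}|z_\ell|$. Counting each edge twice gives $\ip{z,x}\le\sum_is_i\max_{\ell\in\Scal_i}|x_\ell|$, so $\norm{z}_\SM^*\le\norm{s}_2$. Now assign the edges by independent fair coins. Then $Y_i$ has mean $s_i$ and variance $\frac14\sum_{\ell\in\Scal_i}|z_\ell|^2\ge s_i^2/\Nm$. By \eqref{eq:closed} and Lemma~\ref{lem:step},
\[
\norm{z}_\jnt^2\ge\sum_{i=1}^n\Ebb[Y_i^2]\ge\Big(1+\frac1{\Nm}\Big)\norm{s}_2^2\ge\frac1\kappa(\norm{z}_\SM^*)^2 .
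\]
Thus $\sigma_\jnt\le\kappa\sigma_\SM$, and Theorem~\ref{thm:main} applies.

(b) Since $\norm{x}_P\le\norm{x}_\SM$ for all $P$, we have $\norm{z}_\nst\ge\norm{z}_\SM^*$. Thus $\sigma_\nst\le\sigma_\SM$, and Theorem~\ref{thm:main} applies. If $\Nm\ge3$, then $\gamma_{\max}\ge4$, and Lemma~\ref{lem:step} with $\eta=2/L$ gives a decrease of at least $\frac2L(1-2/\gamma_{\max})|g_\ell|^2\ge|g_\ell|^2/L$. The proof of Theorem~\ref{thm:main} then runs with $1$ in place of $\kappa$.
\end{proof}

\section{Numerical Example}\label{sec:example}

Take the 4-cycle with $d=1$ and $f_i(\theta)=\theta^2/2$, so that $F(\lambda)=\frac12\norm{A\lambda}_2^2$ and $F(\lambda^*)=0$. The eigenvalues of $A^TA$ are $0,2,2,4$. Hence $L=4$, $\kappa=\frac34$ and $\sigma_A=2$. Giving each node one edge shows that $\max_P\norm{x}_P=\norm{x}_2$, so $\sigma_\nst=2$.

Choose $\lambda^0$ with $A\lambda^0=(1,0,-1,0)^T$, listing the nodes in cyclic order. This is possible because the entries sum to zero. Then $F(\lambda^0)=1$, and every entry of the gradient is $\pm1$. Whichever edge is updated, the values at its endpoints change from $(\pm1,0)$ to $\pm(\frac34,\frac14)$, so
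\[
F(\lambda^1)=\frac12\Big(1+\frac9{16}+\frac1{16}\Big)=\frac{13}{16}.
\]
The right side of \eqref{eq:rate} is $1-\sigma/8$. At this point, \eqref{eq:rate} therefore holds exactly when $\sigma\le\frac32=\kappa\sigma_\nst$, and it fails for $\sigma=\sigma_\nst$.

Theorem~\ref{thm:main} now forces $\sigma_\SM\le2$, and Lemma~\ref{lem:count} gives $\sigma_\SM\ge2$. So Theorem~\ref{thm:main} is also attained with equality. Here $\sigma_\SM=\sigma_\nst$, which shows that the identity $\sigma_\SM=2\sigma_\SMNO$ of \cite{clms22} can fail for best constants. The norm comparison used there yields only $\sigma_\SM\le2\sigma_\SMNO$.

\section{Discussion}

The rate of SGS-CD follows from the usual GS argument and one count, Lemma~\ref{lem:count}. That count replaces the selector matrices, the auxiliary norm, its comparison with the dual Set-Max norm, and its evaluation. Working on $\Rcal$ also avoids pseudo-inverses and duals of seminorms, and blocks of any dimension are handled at once.

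The extra factor $2\kappa$ in our rate comes from Lemma~\ref{lem:step}, so uniform neighbor selection benefits from it too. For that rule the expected decrease is at least $2\kappa\norm{g}_2^2/(Ln\Nm)$, and the proof of Theorem~\ref{thm:main} in the Euclidean norm gives \eqref{eq:rate} with $\sigma=2\kappa\sigma_A/\Nm$. The ratio of the two guaranteed rates is $\Nm\sigma_\SM/(2\sigma_A)$. By Lemma~\ref{lem:count} it lies between $1$ and $\Nm$, which confirms the conclusion of \cite{clms22}.

\begin{thebibliography}{9}

\bibitem{clms22}
M.~Costantini, N.~Liakopoulos, P.~Mertikopoulos, and T.~Spyropoulos, ``Pick your neighbor: Local Gauss-Southwell rule for fast asynchronous decentralized optimization,'' arXiv:2207.07543, 2022.

\bibitem{clms25}
M.~Costantini, N.~Liakopoulos, P.~Mertikopoulos, and T.~Spyropoulos, ``Setwise coordinate descent for dual asynchronous decentralized optimization,'' \emph{IEEE Transactions on Automatic Control}, 2025. arXiv:2504.19004.

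\bibitem{nutini}
J.~Nutini, M.~Schmidt, I.~H. Laradji, M.~Friedlander, and H.~Koepke, ``Coordinate descent converges faster with the Gauss-Southwell rule than random selection,'' in \emph{International Conference on Machine Learning}, 2015. arXiv:1506.00552.

\bibitem{lu}
H.~Lu and R.~Mazumder, ``Randomized gradient boosting machine,'' arXiv:1810.10158, 2018.

\bibitem{gge}
D.~\"Ustebay, B.~Oreshkin, M.~Coates, and M.~Rabbat, ``Greedy gossip with eavesdropping,'' \emph{IEEE Transactions on Signal Processing}, 2010. arXiv:0909.1830.

\bibitem{hendrikx}
H.~Hendrikx, F.~Bach, and L.~Massouli\'e, ``Accelerated decentralized optimization with local updates for smooth and strongly convex objectives,'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2019. arXiv:1810.02660.

\bibitem{gm}
R.~Grone and R.~Merris, ``The Laplacian spectrum of a graph II,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~7, pp.~221--229, 1994.

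\bibitem{beck}
A.~Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.

\end{thebibliography}

\end{document}
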